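# A Simple Quadratic Kernel for Distance-1 Independent Unlabeled Multi-Agent Pathfinding on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unlabeled multi-agent pathfinding in which no two agents may occupy equal or adjacent vertices. Suzuki, Tamura, and Okumura proved that its *galactic* generalization, with $n$ agents on a connected graph of maximum degree $\Delta$, has a kernel with $\Delta^{O(n)}n$ vertices, and with $O(n^3)$ vertices on induced grid graphs. We give a shorter, self-contained proof that uses one reduction rule and one auxiliary lemma. The same proof improves the bounds to *(i)* $2(\Delta^2+1)^2n^2$ vertices in general and *(ii)* $O(n^2)$ vertices on induced grid graphs.

## 1 Introduction

In unlabeled *Multi-Agent Pathfinding* (MAPF), interchangeable agents travel on a graph from a set of start vertices to a set of targets. To model safety margins, Suzuki, Tamura, and Okumura (2026) require the agents to remain more than $r$ apart, and call the resulting problem $r$IUMAPF. Deciding feasibility is PSPACE-complete already for $r=1$ (Křišťan and Svoboda 2025).

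An instance with few agents and small degree can nevertheless be compressed. The main theorem of Suzuki et al., their Theorem 1, concerns GMAPF, an extension of 1IUMAPF in which special vertices called *black holes* can hold all the agents at once. It states that GMAPF has a kernel with $\Delta^{O(n)}n$ vertices. Their proof stores agents on a long shortest path, and justifies two reduction rules through five lemmas. Much of the work goes into rewriting a plan twice, so that agents enter and leave a black hole one at a time.

We simplify the proof in two ways. *(i)* We do not rewrite the plan. An agent counts as stored as soon as it is *adjacent* to the black hole, and one three-phase maneuver then handles every arrival and departure. *(ii)* We store agents on vertices with disjoint closed neighborhoods. No long path or distance layering is needed, and the maneuver also covers black holes already in the input. Such vertices can be found greedily in a region of polynomial size, which makes the kernel polynomial in $\Delta+n$.

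Like the theorem we reprove, all our results are for $r=1$. We make no claim about the extension to larger $r$ that Suzuki et al. sketch. Definitions and related work come first, followed by the algorithm and its guarantees. The appendix contains the complete proofs, which rely on no outside result.

## 2 Preliminaries

**Notation.** As in Suzuki et al. (2026), the input graph $G=(V,E)$ is finite, simple, undirected, and connected. We write $N[v]$ and $N[U]$ for the closed neighborhoods of a vertex $v$ and a set $U$. Let $\Delta$ be the maximum degree, and let $\Delta_2\le\Delta^2+1$ be the largest number of vertices within distance $2$ of a single vertex. A set $C\subseteq V$ is *connected* if the induced subgraph $G[C]$ is, and $\mathrm{dist}_C$ denotes distance in $G[C]$.

**Problem Definition.** In a *galactic graph*, each vertex is either a *planet* or a *black hole*. A *configuration* $Q$ places each agent $i\in A=\{1,\dots,n\}$ on a vertex $Q[i]$. Two agents *conflict* if they stand on planets that are equal or adjacent. In one *step*, all agents act simultaneously, each waiting or crossing one edge. A *plan* is a sequence of conflict-free configurations, each obtained from the previous one by a step.

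An instance of GMAPF is a galactic graph with two sets $S,T$ of $n\ge1$ planets each, such that $N[S\cup T]$ contains no black hole. The question is whether some plan starts with the agents on $S$ and ends with them on $T$, in any order. The case without black holes is 1IUMAPF.

We write $X\sim Y$ if a plan leads from $X$ to $Y$, up to renaming the agents. Steps are reversible, so $\sim$ is an equivalence relation on conflict-free configurations.

## 3 Related work

**Galactic Reconfiguration** is due to Bartier, Bousquet, and Mouawad (2023). They introduced it for Token Sliding (Hearn and Demaine 2005), the version of 1IUMAPF in which one agent moves per step. By contracting long shortest paths into black holes, they obtained a kernel of exponential size on bounded-degree graphs. Suzuki et al. (2026) extended the method to simultaneous moves and improved the bound. We keep two of their ideas: contracting whole components of $G-N[S\cup T]$, and undoing a step to clear the entrance of a component.

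**Storage on Well-separated Vertices** appears in Bartier et al. (2021), who give a kernel with $O(\Delta^5n^2)$ vertices for Token Sliding on *bipartite* graphs. Our depots are a variant of their fat sets. Our Lemma 2 is essentially their Lemma 7, for which we give a short proof. Their Lemmas 6 and 9 also undo moves and vacate a storage vertex before a token arrives. They use bipartiteness to bring tokens to the storage area, whereas we read the necessary moves off a plan for the contracted graph. A geometric counterpart of the storage argument is due to Adler et al. (2015). The replacement of a large component by a small path-like gadget, used in Corollary 2, occurs in Bartier et al. (2022).

## 4 Compression Algorithm

A *kernel* is an equivalent instance, computable in polynomial time, whose size is bounded in terms of the parameters. Like the kernel of Suzuki et al., ours keeps $S$ and $T$ and never raises the degree of a planet, although a black hole may have degree above $\Delta$. Corollary 2 removes this exception.

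**Depots.** Let $C\subseteq V$ be connected. A set $W\subseteq C$ is a *depot* of $C$ if

- **(a)** $W$ consists of one black hole, or
- **(b)** $W$ consists of $n$ planets whose closed neighborhoods in $G$ are pairwise disjoint and contained in $C$.

Agents are *parked* if they stand on $W$, on distinct vertices in case (b). A parked agent conflicts neither with another parked agent nor with an agent outside $C$.

### 4.1 Kernelization for GMAPF

**Reduction rule 1.** Let $C$ be a connected set that is disjoint from $N[S\cup T]$ and has a depot. Replace $C$ by one black hole $b$ whose neighbors are the vertices of $N[C]\setminus C$.

The result is again an instance of GMAPF, since $C$ has no neighbor in $S\cup T$.

The obstacle to simulating $b$ is that several agents may arrive next to $C$ together and block one another. However, they were all outside $N[C]$ one step earlier. So one of them can enter $C$ *while the others step back*, and it can then walk to the depot undisturbed.

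**Lemma 1.** *Reduction rule 1 is safe: the reduced instance has a plan from $S$ to $T$ if and only if the original one does.*

The algorithm first picks, greedily, an inclusion-maximal set $M$ of vertices whose closed neighborhoods are disjoint from one another and from $N[S\cup T]$. It then applies the rule once to each component of $G-N[S\cup T]$ that contains a black hole or at least $n$ vertices of $M$.

**Theorem 1.** *GMAPF has a kernel with at most $2\Delta_2^2\,n^2\le 2(\Delta^2+1)^2n^2$ vertices, computable in linear time. In particular, it has a kernel with $\Delta^{O(n)}n$ vertices.*

An induced subgraph of the square grid has $\Delta_2\le13$. Substituting this value improves the $O(n^3)$ bound in Theorem 2 of Suzuki et al.

**Theorem 2.** *When the input is an induced grid graph, GMAPF has a kernel with at most $338n^2$ vertices.*

The kernel has at most $(2\Delta_2^2n^2)^n$ configurations, so exhaustive search gives the following.

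**Corollary 1.** *GMAPF, and hence 1IUMAPF, can be decided in time $(\Delta+n)^{O(n)}+O(|V|+|E|)$.*

Finally, using the rule backwards eliminates the black holes.

**Corollary 2.** *GMAPF, 1IUMAPF, and Token Sliding each have a kernel with $O(\Delta^4n^2)$ vertices, no black holes, and maximum degree at most $\Delta$.*

## 5 Conclusion

One reduction rule suffices for the kernelization theorem of Suzuki, Tamura, and Okumura, and it gives a kernel that is quadratic in the number of agents when the degree is bounded. We leave open whether a linear bound is possible. We also leave open the case $r\ge2$, where a single backward step need not take the other agents out of range of the entering one.

## References

Adler, A.; de Berg, M.; Halperin, D.; and Solovey, K. 2015. Efficient Multi-Robot Motion Planning for Unlabeled Discs in Simple Polygons. arXiv:1312.1038.

Bartier, V.; Bousquet, N.; Dallard, C.; Lomer, K.; and Mouawad, A. E. 2021. On Girth and the Parameterized Complexity of Token Sliding and Token Jumping. *Algorithmica*, 83(9): 2914–2951. Lemma numbers refer to arXiv:2007.01673.

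Bartier, V.; Bousquet, N.; Hanna, J.; Mouawad, A. E.; and Siebertz, S. 2022. Token Sliding on Graphs of Girth Five. arXiv:2205.01009.

Bartier, V.; Bousquet, N.; and Mouawad, A. E. 2023. Galactic Token Sliding. *Journal of Computer and System Sciences*, 136: 220–248.

Hearn, R. A.; and Demaine, E. D. 2005. PSPACE-Completeness of Sliding-Block Puzzles and Other Problems through the Nondeterministic Constraint Logic Model of Computation. *Theoretical Computer Science*, 343: 72–96.

Křišťan, J. M.; and Svoboda, J. 2025. Reconfiguration Using Generalized Token Jumping. arXiv:2411.12582.

Suzuki, T.; Tamura, Y.; and Okumura, K. 2026. Distance-Constrained Unlabeled Multi-Agent Pathfinding. arXiv:2605.11503.

## Appendix

## A Omitted proofs in Section 4

### A.1 Safety of the rule

We first show that it does not matter which vertices of a depot are occupied.

**Lemma 2** (cf. Bartier et al. 2021, Lemma 7). *Let $W$ be a depot of a connected set $C$. Suppose that, in a conflict-free configuration, every agent is either parked or outside $N[C]$. Then the parked agents can be moved to any other choice of equally many parking positions, while the remaining agents wait.*

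*Proof.* Case (a) is trivial. In case (b), it suffices to turn any occupied set $U\subseteq W$ into $(U\setminus\{x\})\cup\{w\}$, for any $x\in U$ and $w\in W\setminus U$. All moves will stay in $C$, so the agents outside $N[C]$ cause no conflict.

We use induction on $d=\mathrm{dist}_C(x,w)$. Take a shortest $x$–$w$ path in $G[C]$. If it avoids $N[U\setminus\{x\}]$, the agent on $x$ walks along it. Otherwise the path has a vertex $u\in N[y]$ for some $y\in U\setminus\{x\}$. By disjointness, $u\notin N[x]\cup N[w]$, so $u$ is at least two edges from each end of the path. Hence $\mathrm{dist}_C(y,w)$ and $\mathrm{dist}_C(x,y)$ are both at most $(d-2)+1<d$. By induction, we can replace $y$ by $w$ in the occupied set, and then $x$ by $y$. ∎

**Lemma 1** (restated). *Reduction rule 1 is safe.*

*Proof.* Let $G'$ be the reduced graph, so that $G'-b=G-C$. A plan in $G$ becomes a plan in $G'$ when every position in $C$ is replaced by $b$.

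Conversely, let $Q_0,\dots,Q_\ell$ be a plan from $S$ to $T$ in $G'$, and fix a depot $W$ of $C$. Define

$$F_t=\{\,i\in A : Q_t[i]\notin N_{G'}[b]\,\}.$$

Viewed in $G$, these agents are outside $N[C]$ at time $t$. For $F\subseteq F_t$, let $X(F,t)$ be a configuration of $G$ in which each $i\in F$ stands on $Q_t[i]$ and all other agents are parked. It is conflict-free, and by Lemma 2 it is unique up to $\sim$.

**Claim.** *If $F\subseteq F_t$, $|t-t'|=1$, and $i\in F\setminus F_{t'}$, then $X(F,t)\sim X(F\setminus\{i\},t)$.*

No agent of $F$ is in $N_{G'}[b]$ at time $t$, so none is on $b$ at time $t'$. Their moves between these two times therefore take place in $G-C$. Since $i\notin F_{t'}$, the vertex $Q_{t'}[i]$ has a neighbor $c\in C$. Let $R$ be a shortest path in $G[C]$ from $c$ to the set $W$, and let $w\in W$ be its end.

We may assume that an agent walking along $R$ conflicts with no parked agent. In case (a) this is automatic. In case (b), fewer than $n$ agents are parked, so by Lemma 2 we may take $w$ to be vacant. As $R$ is shortest, only its last two vertices can lie in $N[W]$. These lie in $N[w]$, so $R$ avoids $N[y]$ for every other $y\in W$.

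Starting from $X(F,t)$, perform the following while the parked agents wait.

1. In one step, every $j\in F$ moves to $Q_{t'}[j]$.
2. In one step, $i$ moves on to $c$, while every other $j\in F$ returns to $Q_t[j]$.
3. Agent $i$ walks along $R$ to $w$.

After phase 1 there is no conflict, because $Q_{t'}$ is conflict-free and all agents of $F$ are outside $C$. From the end of phase 2 on, the agents of $F\setminus\{i\}$ are back on their positions outside $N[C]$, and $i$ is on $R\subseteq C$, so again there is no conflict. At the end $i$ is parked, which proves the claim.

Now fix $t<\ell$ and put $F=F_t\cap F_{t+1}$. Then

$$X(F_t,t)\;\sim\;X(F,t)\;\sim\;X(F,t+1)\;\sim\;X(F_{t+1},t+1).$$

The first relation follows by applying the claim to the agents of $F_t\setminus F_{t+1}$ one by one. The third follows in the same way, with the two times exchanged. The middle one is a single step of the agents in $F$.

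Since $N_{G'}[b]$ is disjoint from $S\cup T$, we have $F_0=F_\ell=A$. Chaining over all $t$ gives $S\sim T$ in $G$. ∎

### A.2 Size of the kernel

**Theorem 1** (restated). *GMAPF has a kernel with at most $2\Delta_2^2\,n^2$ vertices, computable in linear time. In particular, it has a kernel with $\Delta^{O(n)}n$ vertices.*

*Proof.* Put $Z=N[S\cup T]$. For each $m\in M$, the set $N[m]$ lies within one component of $G-Z$. Thus every component selected by the algorithm has a depot. Contracting it changes neither $Z$ nor the depots of other components, so the output is equivalent to the input by Lemma 1. One scan of the adjacency lists finds $M$, and the contractions also take linear time.

Let $D$ be the set of vertices within distance $2$ of $S\cup T$. Then $Z\subseteq D$ and $|D|\le2n\Delta_2$. Since $G$ is connected, each component of $G-Z$ meets $D$. So there are at most $|D|$ components, and each new black hole replaces at least one vertex of $D$.

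Let $v\notin D$ lie in a component $C$ that is not contracted. Then $N[v]$ avoids $Z$, so $N[v]\subseteq C$. By maximality of $M$, the set $N[v]$ meets $N[m]$ for some $m\in M$. This $m$ lies in $C$ and is within distance $2$ of $v$. As $|M\cap C|\le n-1$, we get $|C\setminus D|\le(n-1)\Delta_2$. The number of vertices in the output is therefore at most

$$|D|+|D|(n-1)\Delta_2\;\le\;|D|\,n\Delta_2\;\le\;2\Delta_2^2\,n^2 .$$

For $\Delta\ge2$ this is at most $\Delta^{n+7}n$, because $\Delta_2\le\Delta^3$ and $n\le\Delta^n$. For $\Delta\le1$, the input has at most two vertices. ∎

### A.3 Removing the black holes

**Corollary 2** (restated). *GMAPF, 1IUMAPF, and Token Sliding each have a kernel with $O(\Delta^4n^2)$ vertices, no black holes, and maximum degree at most $\Delta$.*

*Proof.* Each black hole $b$ of the kernel above comes from a component $C$ of $G-Z$. Its neighbors $g_1,\dots,g_d$, with $d\ge1$, lie in $Z\setminus(S\cup T)$. Replace $b$ by a path of new planets $p_1,\dots,p_{3n+d}$. Join $g_1$ to $p_1$, and join $g_j$ to $p_{3n+j}$ for $2\le j\le d$.

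This path avoids $N[S\cup T]$ and has the depot $\{p_3,p_6,\dots,p_{3n}\}$. Contracting it restores $b$, so the replacement is safe by Lemma 1. There are at most $2n\Delta_2$ black holes, and their degrees sum to at most $\Delta|Z|$. Hence $O(\Delta^2n^2)$ vertices are added in total.

The replacement leaves the degrees of the old planets unchanged. If $d\le2$, the new planets have degree at most $2$, and $\Delta\ge2$ because $g_1$ has neighbors in both $C$ and $S\cup T$. If $d\ge3$, they have degree at most $3$, and $\Delta\ge3$ because a connected set in a path or cycle has at most two outside neighbors. This settles GMAPF and 1IUMAPF.

For Token Sliding, it remains to check Lemma 1 when at most one agent may move per step. Replacing positions in $C$ by $b$ preserves this restriction, and the proof of Lemma 2 moves one agent at a time. In the claim, $i$ is the only agent that moves between times $t$ and $t'$, so only $i$ moves in the three phases. The step from $X(F,t)$ to $X(F,t+1)$ also moves at most one agent. The same kernel therefore works for Token Sliding. ∎
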